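# THE BEST PHASE TRANSITION, OVER ALL SENSING MATRICES, FOR $\ell_{2,1}$ RECOVERY OF RANDOM JOINT-SPARSE SIGNALS FROM MANY MEASUREMENT VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phase transitions in compressive sensing are usually computed for Gaussian matrices, which leaves open how much a better design could gain. We answer this question for noiseless $\ell_{2,1}$-minimization with a large number $L$ of measurement vectors. The signal has $K$ nonzero rows out of $N$, a uniformly random support, and i.i.d. symmetric isotropic row directions.

The best possible transition is at $2K-K^2/N$ measurements per vector. With $\varepsilon K$ fewer, every linear sensing scheme succeeds with probability exponentially small in $K$, for every $L$. With $\varepsilon K$ more, a suitable matrix succeeds with high probability once $K$ and $L$ exceed constants depending only on $\varepsilon$, however large $N$ is. We also characterize the optimal matrices when the dimensions grow proportionally. Up to an arbitrarily small fraction of added rows, the optimal transition is reached if and only if $L\to\infty$ and the fourth powers of the entries of the centered row-space projection sum to $o(N)$.

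## 1. INTRODUCTION

Compressive sensing (CS) reconstructs a $K$-sparse vector $x\in\mathbb R^N$ from $y=Ax$, where $A\in\mathbb R^{M\times N}$ and $M<N$. With a single measurement vector (SMV), the standard decoder is

$$\text{(SL1)}\quad \min\|x\|_1\ \text{ s.t. }\ y=Ax.$$

With multiple measurement vectors (MMVs), $L$ signals share one support, and the $\ell_1$-norm is replaced by the $\ell_{2,1}$-norm. For Gaussian $A$, recovery changes abruptly from failure to success as $M$ grows. Since the encoder is often free to choose $A$, we ask where the best such transition lies and which matrices reach it.

### 1.1. Related Work

The Gaussian transition of (SL1) was located through polytope geometry [2], and that of general convex programs through the statistical dimension [3]. Hu *et al.* [1] compute the statistical dimension for the $\ell_{2,1}$-norm and find that it matches MMV simulations with random $\pm1$ entries. Their application of the kinematic formula treats the matrix null space as uniformly oriented, which it is not, and we do not use that step.

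As $L\to\infty$, their curve tends to $M/N=2\rho-\rho^2$, where $\rho=K/N$. This limit is known from block-sparse recovery [4, 5], and Dey and Donoho [6] identify it as the limit of convex MMV recovery with Gaussian matrices. A Gaussian comparison theorem for matrix variables appears in [7].

For other matrices, Eldar and Rauhut [8] give average-case sufficient conditions. Chen *et al.* [9] prove that (SL1) has the Gaussian transition if each column of the centered row-space projection has $\ell_4$-norm $O(N^{-1/4})$, and they show that this condition is not necessary. Our flatness condition is a weaker, averaged form of theirs.

For SMV, design is also a question about face numbers of centrally symmetric polytopes. Barvinok, Lee and Novik [10] obtain dimension $K^{1+o(1)}$ with arbitrarily many vertices and almost all $K$-sets spanning faces. General upper bounds on face numbers are surveyed in [11]. These do not apply when $L>1$, since the $\ell_{2,1}$-ball is not a polytope.

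### 1.2. Contributions

For the random signals of Definition 2.1, we prove three results.

1. No linear sensing scheme improves on $2K-K^2/N$ to leading order, for any $L$.
2. This value is attained within $\varepsilon K$ whenever $K$ and $L$ are large in terms of $\varepsilon$ alone. The Gaussian curve, in contrast, has $M/K\to\infty$ when $L$ is fixed and $N/K\to\infty$.
3. In the proportional regime, and allowing a vanishing fraction of added rows, we give a necessary and sufficient condition for reaching this transition.

## 2. PROBLEM DEFINITION

### 2.1. Notations

The $i$th row of a matrix $X$ is $x^i$, and $\|X\|_{2,1}=\sum_i\|x^i\|$. An unmarked norm is the Euclidean or operator norm, and $|X|_4^4=\sum_{i,j}X_{ij}^4$. A set subscript selects columns of a sensing matrix and rows of any other matrix. We write

$$\mathrm{null}(A,L)=\{E\in\mathbb R^{N\times L}:AE=0\},\qquad \mathrm{row}(A,L)=\{A^T\Lambda:\Lambda\in\mathbb R^{M\times L}\}.$$

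These spaces are orthogonal complements. Positive constants $c,C$ may change from line to line and are absolute unless a dependence is indicated.

### 2.2. Recovery of Random Joint-Sparse Signals

Let $X_0\in\mathbb R^{N\times L}$ have row support $S$. Its *directions* $v^i=x_0^i/\|x_0^i\|$, $i\in S$, form a matrix $V$. The problem

$$\text{(ML1)}\quad \min\|X\|_{2,1}\ \text{ s.t. }\ AX=AX_0$$

*succeeds* if $X_0$ is its only solution. For the lower bound, we allow $X\mapsto AX$ to be replaced by any linear map on $\mathbb R^{N\times L}$. This includes different matrices for different signals, and measurements that mix the signals.

**Definition 2.1. (Random signal)** A law $\mu$ on unit row vectors in $\mathbb R^L$ is *admissible* if it is invariant under $v\mapsto-v$ and $\mathbb E\,v^Tv=I/L$. A *random $K$-sparse signal* has a uniformly random support of size $K$ and, given the support, independent directions with a common admissible law. Its nonzero row norms are arbitrary.

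Gaussian entries and the $\pm1$ entries used in [1] are examples.

## 3. PRELIMINARY–DUAL CERTIFICATES

We collect three standard tools. A *certificate* is a matrix $F$, orthogonal to the kernel of the sensing map, with $F_S=V$ and $\|f^j\|\le1$ for all $j$. It is *strict* if $\|f^j\|<1$ for $j\notin S$.

**Lemma 3.1. (Optimality conditions)**
(a) If (ML1) succeeds, a certificate exists.
(b) If a strict certificate exists and $A_S$ is injective, (ML1) succeeds.
(c) Success is preserved when the rows of $X_0$ are multiplied by nonnegative numbers.

*Proof.* Part (a) is the subgradient optimality condition. For (b), convexity gives

$$\|X_0+E\|_{2,1}-\|X_0\|_{2,1}\ge\langle V,E_S\rangle+\|E_{S^c}\|_{2,1}.\tag{1}$$

On the kernel, $\langle V,E_S\rangle=-\langle F_{S^c},E_{S^c}\rangle$. The right side is therefore positive unless $E_{S^c}=0$, which forces $E=0$.

For (c), homogeneity lets us assume that the multipliers are at most one. The new signal $X'$ then satisfies $\|X_0\|_{2,1}=\|X'\|_{2,1}+\|X_0-X'\|_{2,1}$. Thus $\|X'+E\|_{2,1}\le\|X'\|_{2,1}$ implies $\|X_0+E\|_{2,1}\le\|X_0\|_{2,1}$. $\square$

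**Lemma 3.2. (Interpolation)** For integers $1\le s\le n$ and $0<\sigma<1$, there is a matrix $G$ with $n$ columns and at most $C\sigma^{-2}s\log(en/s)$ rows with the following property. For every $L$, any choice of at most $s$ rows of norm at most $a$ extends to an element of $\mathrm{row}(G,L)$ whose other rows have norm at most $\sigma a$.

*Proof.* If $3s>n$, take $G=I$. Otherwise, take $G$ of the stated size with restricted isometry constant of order $3s$ at most $\sigma/2$ [14, Ch. 9]. We follow the argument of [13].

Let $T$ index the prescribed rows $F_T$, and let $E\in\mathrm{null}(G,L)$. Split $T^c$ into groups $T_1,T_2,\dots$ of size $s$, in order of decreasing row norm, and put $U=T\cup T_1$. Then

$$(1-\tfrac\sigma2)\|E_U\|_F^2\le-\sum_{k\ge2}\langle G_UE_U,G_{T_k}E_{T_k}\rangle\le\frac{\sigma}{2\sqrt s}\|E_U\|_F\|E_{T^c}\|_{2,1}.$$

Hence $\|E_T\|_{2,1}\le\sigma\|E_{T^c}\|_{2,1}$. The functional $E_{T^c}\mapsto-\langle F_T,E_T\rangle$ is thus well defined and has norm at most $\sigma a$. Its Hahn–Banach extension gives $F_{T^c}$. $\square$

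**Lemma 3.3. (Bounded differences)** Suppose that a function $\Phi(S,V)$ of a random $K$-sparse signal changes by at most $\Delta$ when one pair $(i,v^i)$ is replaced. Then

$$\mathbb P(|\Phi-\mathbb E\Phi|\ge s)\le2e^{-s^2/(8K\Delta^2)}.$$

*Proof.* Reveal the pairs in random order. Transposing two indices couples any two outcomes of one step so that the final signals differ in at most two pairs. The martingale increments are at most $2\Delta$, and Azuma's inequality applies. $\square$

## 4. MAIN RESULTS

The first theorem applies to every design.

**Theorem 4.1. (Lower bound for all sensing maps)** Let $1\le K\le N$, $L\ge1$ and $0<\varepsilon<1$. Consider any linear map on $\mathbb R^{N\times L}$ of rank at most $ML$, for example $X\mapsto AX$ with $A\in\mathbb R^{M\times N}$. For a random $K$-sparse signal,

$$M\le\Big(2-\frac KN-\varepsilon\Big)K\ \Rightarrow\ \mathbb P(\text{(ML1) succeeds})\le Ce^{-c\varepsilon^4K}.$$

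One matrix, shared by all the signals, matches this bound.

**Theorem 4.2. (Attainment for every signal length)** For every $\varepsilon>0$ there are $K_0,L_0$ with the following property. For all $N\ge K\ge K_0$, there is $A\in\mathbb R^{M\times N}$ with

$$M\le\Big(2-\frac KN+\varepsilon\Big)K$$

such that, for every $L\ge L_0$ and every admissible law, (ML1) recovers a random $K$-sparse signal with probability at least $1-1/K$.

Now consider a sequence of matrices $A_N$ with $N$ columns, numbers $L_N$, and admissible laws. The sequence *attains* $\rho$ if, for every $\varepsilon>0$, at most $\varepsilon N$ rows can be appended to $A_N$, independently of the signal, so that a random $\lfloor\rho N\rfloor$-sparse signal is recovered with probability tending to one. The added rows remove isolated defects, such as one zero column.

**Theorem 4.3. (Characterization of optimal matrices)** Suppose that $\mathrm{rank}(A_N)/N\to\delta\in(0,1)$. Let $P_N$ be the orthogonal projection onto the row space of $A_N$, and let $\rho^*=1-\sqrt{1-\delta}$. The sequence attains no $\rho>\rho^*$. It attains every $\rho\in(0,\rho^*)$ if and only if

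$$L_N\to\infty\qquad\text{and}\qquad|P_N-\delta I|_4^4=o(N).\tag{2}$$

We call $P_N$ *flat* if the second condition holds.

## 5. CALCULATING THE ENERGY OF A CERTIFICATE

Every certificate has $\|F\|_F^2\le N$. We show that, with too few measurements, the equations $F_S=V$ alone force a larger energy. The trace used below is a regularized form of the noise amplification studied in analog coding [12].

Let the sensing map have rank $m$, and put $\delta_0=m/(NL)$ and $\rho=K/N$. Choose $B=[B_1,\dots,B_N]$, with blocks $B_i\in\mathbb R^{m\times L}$, that has the same kernel and satisfies $BB^T=I$. For $0<\lambda\le1$ and an index set $T$, define

$$t(T)=\frac1L\mathrm{tr}(B_T^TB_T+\lambda I)^{-1},\qquad R_T=\lambda(B_TB_T^T+\lambda I)^{-1}.$$

Comparing nonzero eigenvalues gives

$$\tfrac1L\mathrm{tr}R_T=\lambda t(T)+m/L-|T|.\tag{3}$$

The matrix $R_T-R_{T\cup\{i\}}$ lies between $0$ and $I$ and has rank at most $L$. Adding an index therefore changes $\lambda t$ by an amount in $[0,1]$.

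Stack the directions into $v\in\mathbb R^{KL}$ and set $Z=v^T(B_S^TB_S+\lambda I)^{-1}v$. A certificate has the form $B^Tz$ with $v=B_S^Tz$. Hence

$$\text{(ML1) succeeds}\ \Rightarrow\ Z\le\|z\|^2\le N.\tag{4}$$

Now let $T$ be a *Bernoulli support*, containing each index independently with probability $\rho$. Put

$$u=\mathbb E\,t(T)/N,\qquad\chi_i=\tfrac1L\mathrm{tr}(B_i^TR_{T\setminus\{i\}}B_i)\in[0,1].$$

Write $\chi$ for $\chi_i$ at an independent, uniformly random index.

**Lemma 5.1. (Mean energy)** We have

$$u\ge\rho\,\mathbb E\frac1{\lambda+\chi},\qquad(1-\rho)\mathbb E\chi=\delta_0-(1+\lambda)(\rho-\lambda u).\tag{5}$$

The first relation is an equality for maps $X\mapsto AX$. Moreover,

$$\delta_0\ge\rho+\frac{\rho(1-\rho)}u-\lambda(1+u).\tag{6}$$

*Proof.* By the Schur complement formula, the $i$th diagonal block of $(B_T^TB_T+\lambda I)^{-1}$ is

$$(\lambda I+B_i^TR_{T\setminus\{i\}}B_i)^{-1}.$$

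Its normalized trace is at least $1/(\lambda+\chi_i)$. For $X\mapsto AX$, the block is scalar and equality holds. Since $\chi_i$ is independent of the event $i\in T$, the first relation follows.

Next, $BB^T=I$ and (3) give

$$\sum_{i\notin T}\chi_i=\tfrac1L\mathrm{tr}\big[R_T(I-B_TB_T^T)\big]=\tfrac1L\mathrm{tr}\big[(1+\lambda)R_T-\lambda I\big]=\frac mL-(1+\lambda)(|T|-\lambda t(T)).$$

Taking expectations proves the second relation. Jensen's inequality gives $\mathbb E\chi\ge\rho/u-\lambda$. Together with $\lambda u\le\rho$, this proves (6). $\square$

**Lemma 5.2. (Concentration of the energy)** For $0\le s\le K$,

$$\mathbb P\big(\lambda|Z-uN|>\sqrt K+3s\big)\le6e^{-cs^2/K}.$$

If the signal has a Bernoulli support instead, then $\lambda(Z-uN)$ and $\lambda(t(T)-uN)$ are $O(\sqrt N)$ in probability.

*Proof.* Couple $S$ and $T$ so that one contains the other. Then

$$\lambda|\mathbb Et(S)-uN|\le\mathbb E\big||T|-K\big|\le\sqrt K.$$

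Lemma 3.3 controls $\lambda(t(S)-\mathbb Et(S))$.

Given $S$, let $W=\lambda(B_S^TB_S+\lambda I)^{-1}$ and $\Omega_{ij}=v^iW_{ij}(v^j)^T$. The $K\times K$ matrix $\Omega$ lies between $0$ and $I$. Its diagonal entries are independent, and their sum has mean $\lambda t(S)$ by isotropy. Hoeffding's inequality controls $\mathrm{tr}\,\Omega-\lambda t(S)$.

Finally, multiply the directions by independent signs $\zeta_i$, which preserves their law. Then $\lambda Z$ becomes $\zeta^T\Omega\zeta$. The Hanson–Wright inequality [16] gives

$$\mathbb P(|\zeta^T\Omega\zeta-\mathrm{tr}\,\Omega|>s)\le2e^{-c\min(s^2/K,\,s)}.$$

Adding the three deviations proves the first claim. For a Bernoulli support, use bounded differences in its $N$ indicators in place of Lemma 3.3. $\square$

*Proof of Theorem 4.1.* Put $\theta=\varepsilon/5$ and $\lambda=\theta\rho$. If $u\le1+\theta$, then (6) gives $\delta_0/\rho\ge2-\rho-4\theta$, contrary to the hypothesis. Thus $\lambda(uN-N)>\theta^2K$.

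By (4), success requires $\lambda|Z-uN|>\theta^2K$. If $\sqrt K\le\theta^2K/4$, apply Lemma 5.2 with $s=\theta^2K/4$. Otherwise $\varepsilon^4K$ is bounded, and the claim holds for large $C$. $\square$

## 6. CONSTRUCTING THE SENSING MATRIX

We prove Theorem 4.2 with $C\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. The columns are divided into buckets, each holding a bounded number of support indices on average. A small matrix handles most buckets at the optimal rate. A cascade of shrinking layers, in the spirit of [18], handles the exceptions. Nearly equal columns are separated by quadratic peaks, as in super-resolution [17].

### 6.1. One Bucket

Put $\gamma=\varepsilon/8$. A set $T$ of columns is *regular* for $G$ if some $H\in\mathrm{row}(G,|T|)$ has $H_T=I$ and all other rows of norm at most $1-\gamma$.

**Lemma 6.1. (Regular sets)** Let $q\le n$ and $m=\min\{n,\lceil(2-q/n+\varepsilon)q\rceil\}$. For a standard Gaussian $G\in\mathbb R^{m\times n}$, each fixed $T$ with $|T|\le q$ is regular with probability at least $1-Cne^{-c_\varepsilon q}$.

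*Proof.* Subsets of regular sets are regular, and the case $m=n$ is immediate. Assume that $|T|=q$ and $m<n$. Put $p=n-q$ and $k=m-q$, so that $p>k\ge q(p/n+\varepsilon)$.

List the columns of $T$ first. A rotation depending only on $G_T$ brings $G$ to the form

$$\begin{bmatrix}G_1&G_2\\0&G_3\end{bmatrix},$$

where $G_1$ is $q\times q$ and $G_2,G_3$ are standard Gaussian, all three independent. Let $\Pi$ project onto $\ker G_3$, and take $H^T=[I,\ G_1^{-1}G_2\Pi]$.

For $j\notin T$, the variable $\|h^j\|^2$ has the law of $\Pi_{jj}\,g^T(G_T^TG_T)^{-1}g$, with $g$ an independent standard Gaussian vector. The quadratic form is a ratio of chi-square variables with $q$ and $k+1$ degrees of freedom [19, Thm. 3.2.12]. Also, $1-\Pi_{jj}$ is a ratio of (dependent) chi-square variables with $k$ and $p$ degrees of freedom.

All four degrees are at least $\varepsilon q$. With $\kappa=1+\varepsilon/2$, we therefore have, outside probability $Ce^{-c_\varepsilon q}$,

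$$\|h^j\|^2\le\frac{\kappa q}k\Big(1-\frac k{\kappa p}\Big)\le\frac\kappa{1+\varepsilon}\cdot\frac np-\frac qp\le1-\frac\varepsilon4.$$

A union bound over $j$ finishes the proof. $\square$

### 6.2. The Matrix

Choose $q$ large in terms of $\varepsilon$, and then $K_0,L_0$ large in terms of $q$ and $\varepsilon$. Set

$$\beta=\lceil(1+\varepsilon)K/q\rceil,\qquad n=\max\{q,\min(\lceil N/\beta\rceil,q^6)\},\qquad d=55.$$

Split the columns into $\beta$ *buckets*, and each bucket into $n$ *cells of level $0$*. Split each cell of level $k$ into $2^d$ cells of level $k+1$, labeled by $\{0,1\}^d$. All splits are as even as possible, and empty cells are allowed. Stop at the first level $h$ at which every cell has at most one column. There are $n_k=\beta n2^{dk}$ cells of level $k$.

A column $j$ has labels $\omega_1,\dots,\omega_h$. Its local coordinates are

$$z_k(j)=\sum_{l>k}4^{k-l}\omega_l\in[0,1/3]^d.$$

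Suppose that $i,j$ share a cell of level $k$, and put $y=z_k(j)-z_k(i)$. For $l\ge k$,

$$\begin{cases}z_l(j)-z_l(i)=4^{l-k}y&\text{if they share a cell of level }l,\\4^{l-k}\|y\|\ge2/3&\text{otherwise.}\end{cases}\tag{7}$$

The second case follows by inspecting the first label at which they differ. In particular, $y\ne0$ when $j\ne i$.

Let $\varphi(z)=(z,\|z\|^2)$. For a small absolute constant $c_0$, put

$$\alpha=c_0\gamma/q,\qquad\sigma=c_0\alpha,\qquad\sigma_k=2^{-5k}\sigma,\qquad s_k=2^{-11k}K/q^3.$$

The matrix $A$ has three kinds of rows.

1. **Main rows.** Each bucket has $m$ rows supported on it. Every column in its $a$th cell of level $0$ receives the $a$th column of the matrix $G$ of Lemma 6.1.
2. **Shape rows.** Each bucket has $d+1$ rows supported on it, with entries $\varphi(z_0(j))$.
3. **Repair rows.** For each $k\le h$ with $s_k\ge1$, take $G^{(k)}$ from Lemma 3.2 with parameters $\lfloor s_k\rfloor,n_k,\sigma_k$. A column $j$ in the $a$th cell of level $k$ receives $g^{(k)}_a\otimes(1,\varphi(z_k(j)))$, where $g^{(k)}_a$ is column $a$ of $G^{(k)}$.

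We have $\beta q\le(1+2\varepsilon)K$. Also $n\le qN/K+1$, so $q/n\ge K/N-1/q$. The first two kinds thus contribute at most $(2-K/N+C\varepsilon)K$ rows. The repair rows number at most

$$C\sigma^{-2}Kq^{-3}\sum_{k\ge0}2^{-k}(k+\log q)\le C_\varepsilon K\frac{\log q}q\le\varepsilon K.$$

### 6.3. Counting the Exceptions

A bucket is *good* if the following conditions hold, and *bad* otherwise:

- It contains at most $q$ support indices, all in different cells of level $0$.
- These cells form a regular set for $G$.
- The matrix $V'$ of their directions satisfies $\|V'V'^T-I\|\le\gamma/2$.

Let $Y_0$ count the support indices in bad buckets. For $k\ge1$, let $Y_k$ count the support indices that share their cell of level $k-1$ with another support index.

**Lemma 6.2. (Few exceptions)** There is a choice of $G$, independent of $L$ and $\mu$, for which $Y_k\le s_k$ holds for all $k\le h$ with probability at least $1-1/K$.

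*Proof.* A cell of level $k$ has at most $\lceil N/n_k\rceil$ columns. Two distinct random indices therefore share such a cell with probability at most $1/n_k$. If $n<q^6$, this probability is zero. In both cases it is at most $2^{-dk}/(Kq^5)$. Hence

$$\mathbb EY_k\le Kq^{-5}2^{-d(k-1)}\qquad(k\ge1).$$

The number of support indices in a bucket is hypergeometric with mean at most $q/(1+\varepsilon)+1$. By Chernoff's bound, overloaded buckets contribute at most $C_\varepsilon Ke^{-c_\varepsilon q}$ to $\mathbb EY_0$.

Every other bad bucket contributes at most $q$ to $Y_0$. Those with two support indices in one cell contribute at most $K/q^4$ in expectation. Averaged over $G$, irregular sets contribute at most $CKq^6e^{-c_\varepsilon q}$, and we fix $G$ achieving this bound. Given the support, $\mathbb E\|V'V'^T-I\|_F^2\le q^2/L$, so the last condition contributes at most $CKq^2/(\gamma^2L)$.

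For large $q$ and $L_0$, it follows that

$$\mathbb EY_k\le\tfrac14\,2^{-44k}s_k\qquad(k\ge0).$$

Replacing one pair $(i,v^i)$ changes each $Y_k$ by at most $Cq$. For the $O(\log K)$ levels with $2^{-11k}\ge K^{-1/4}$, Lemma 3.3 gives $\mathbb P(Y_k>s_k)\le2e^{-c_\varepsilon\sqrt K}$. By Markov's inequality, the remaining levels contribute at most $1/(2K)$ in total. $\square$

### 6.4. Building the Certificate

Assume that $Y_k\le s_k$ for all $k$. We regard an element of $\mathrm{row}(A,L)$ as a function from column indices to $\mathbb R^L$.

For $i\in S$, let $k(i)$ be the first level at which its cell contains no other support index. Call this cell the *home* of $i$. In a good bucket, $k(i)=0$.

A cell of level $k$ is *active* if it lies in a bad bucket and contains some $i\in S$ with $k(i)\ge k$. There are at most $Y_k$ active cells of level $k$. Each is either a home or contains at least two support indices.

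**Step 1: bad buckets.** By Lemma 3.2, the repair rows of level $k$ provide a function $e_k$ that equals $(1,\varphi(z_k))\Theta_a$ on cell $a$. We may prescribe the coefficient matrices $\Theta_a$ on the active cells. If these have Frobenius norm at most $C_0$, the others have norm at most $C_0\sigma_k$. If no cell is active, take $e_k=0$. We construct $e_h,e_{h-1},\dots,e_0$ in this order.

For $i\in S$, write $k=k(i)$ and define the interference

$$r_i=\sum_{l>k}e_l\ \text{ in a bad bucket},\qquad r_i=\sum_{l\ge0}e_l\ \text{ in a good bucket}.$$

Once these summands are constructed, there is a linear map $J_i:\mathbb R^d\to\mathbb R^L$ such that, for $j$ in the home of $i$ and $y=z_k(j)-z_k(i)$,

$$\|r_i(i)\|+\|J_i\|\le CC_0\sigma,\qquad\|r_i(j)-r_i(i)-J_iy\|\le CC_0\sigma\|y\|^2.\tag{8}$$

Indeed, at each level $l$ in the sum, all cells inside the home are inactive. Take the derivative at $z_l(i)$ of the polynomial on the cell of $i$, multiply it by $4^{l-k}$, and let $J_i$ be the sum of these maps.

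If $j$ shares that cell, the remainder at level $l$ is at most $C_0\sigma_l16^{l-k}\|y\|^2$. Otherwise it is at most $CC_0\sigma_l(1+4^{l-k}\|y\|)$, which is bounded by $CC_0\sigma_l16^{l-k}\|y\|^2$ by (7). Since $\sum_l16^l\sigma_l\le2\sigma$, we obtain (8).

On the home of $i$ in a bad bucket, prescribe

$$e_{k(i)}=(1-\|y\|^2/d)\,v^i-r_i(i)-J_iy.$$

On every other active cell, prescribe zero. Whenever $\|r_i(i)\|+\|J_i\|\le1$, the prescribed coefficients are bounded by an absolute constant, which we take as $C_0$. For small $c_0$, (8) ensures this condition, so the construction continues down to level $0$.

Let $e=\sum_ke_k$. On the home of $i$ in a bad bucket, the levels below $k(i)$ vanish. Therefore $e(i)=v^i$, and for the other columns of this home,

$$\|e(j)\|\le1-(1/d-C\sigma)\|y\|^2<1.$$

Outside the homes in bad buckets, each level contributes zero or $O(\sigma_k)$, so $\|e(j)\|\le C\sigma$. Thus $f=e$ has the required values throughout the bad buckets.

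**Step 2: good buckets.** Fix a good bucket, and write $\varphi_j=\varphi(z_0(j))$. For each support index $i$ in it, choose a column vector $p_i$ such that

$$(\varphi_j-\varphi_i)p_i=-\alpha\|y\|^2-\langle v^i,J_iy\rangle,\qquad y=z_0(j)-z_0(i).$$

Expanding the right side gives such a vector with $\|p_i\|\le C\alpha$. The singular values of $V'$ are at least $1/2$. Hence there is $W\in\mathbb R^{(d+1)\times L}$ with $W(v^i)^T=p_i$ for all these $i$ and $\|W\|_F\le C\sqrt q\,\alpha$.

Let $\widetilde V$ have rows $v^i-\varphi_iW-e(i)$. Then

$$\|\widetilde V\|\le1+\gamma/4+Cq\alpha\le1+\gamma/2.$$

Let $H$ be the matrix supplied by regularity. For $j$ in cell $a$ of this bucket, set

$$f(j)=h^a\widetilde V+\varphi_jW+e(j).$$

The first two terms come from the main and shape rows, and affect no other bucket.

On a cell without support indices,

$$\|f(j)\|\le(1-\gamma)(1+\gamma/2)+C\sqrt q\,\alpha<1.$$

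On the home of $i$, we have $f(j)=v^i+w$ with $w=(\varphi_j-\varphi_i)W+e(j)-e(i)$. By (8),

$$\langle v^i,w\rangle\le(-\alpha+C\sigma)\|y\|^2,\qquad\|w\|^2\le Cq\alpha^2\|y\|^2.$$

For small $c_0$, this gives $\|f(j)\|^2\le1-\alpha\|y\|^2$. Since $f(i)=v^i$, the function $f$ is a strict certificate.

**Step 3: uniqueness.** Reversing the sign of one $v^i$ changes neither the good buckets nor any $Y_k$. The modified signal therefore also has a certificate. The difference of the two certificates equals $2v^i$ at $i$ and vanishes on $S\setminus\{i\}$. As $i$ is arbitrary, $A_S$ is injective. Lemmas 3.1 and 6.2 now prove Theorem 4.2. $\square$

## 7. CHARACTERIZING THE OPTIMAL MATRICES

The first assertion of Theorem 4.3 follows from Theorem 4.1. For the equivalence, we may use Bernoulli supports $T$. Indeed, a support of either type can be coupled, with high probability, inside a support of the other type with slightly larger density, and Lemma 3.1(c) applies.

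Write $P=B^TB$, where $B$ now has $N$ columns $b_i$ and $BB^T=I$. Put $\xi_i=1_{i\in T}$ and $\Sigma=\sum_i\xi_ib_ib_i^T$. Let $R=\lambda(\Sigma+\lambda I)^{-1}$, and let $R_i$ and $R_{ij}$ denote $R$ with the indicated $\xi$'s set to zero. The quantities of Section 5 become

$$\chi_i=b_i^TR_ib_i,\qquad t(T)=\mathrm{tr}(P_{TT}+\lambda I)^{-1},\qquad Z=\mathrm{tr}\,V^T(P_{TT}+\lambda I)^{-1}V.$$

### 7.1. Consequences of Flatness

**Lemma 7.1. (Nearly diagonal functions)** Suppose that $P$ is flat and $g$ is continuous on $[0,1]$. There are deterministic numbers $a_0,a_1$, depending on $N$, such that

$$\mathbb E\,|B^Tg(\Sigma)B-\mathrm{diag}(a_{\xi_i})|_4^4=o(N).$$

*Proof.* Let $D=\mathrm{diag}(\xi_i-\rho)$, $W_0=P-\delta I$ and $W_k=W_0(DW_0)^k$. We show by induction that $\mathbb E|W_k|_4^4=o(N)$.

Put $U_{ij}=\sum_{a<k}(W_a)_{ij}^2$. This symmetric matrix has row sums at most $k$, and $\mathbb E\|U\|_F^2=o(N)$ by induction. Let $\Delta_l$ denote the difference between the values at $\xi_l=1$ and $\xi_l=0$. Changing $\xi_l$ alters one entry of $D$. Expanding the product gives

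$$(\Delta_l(W_{k'})_{ij})^2\le C_kU_{il}U_{lj}\qquad(k'\le k).$$

The fourth-moment Efron–Stein inequality [15, Ch. 15] states that $\mathbb E(f-\mathbb Ef)^4\le C\,\mathbb E(\sum_l(\Delta_lf)^2)^2$. Hence

$$\mathbb E|W_k-\mathbb EW_k|_4^4\le C_k\mathbb E\|U^2\|_F^2=o(N).$$

Moreover, $\mathbb E(DW_{k-1})_{lj}=\rho(1-\rho)\mathbb E\Delta_l(W_{k-1})_{lj}$. Therefore

$$|\mathbb EW_k|_4^4\le\|\mathbb EW_k\|_F^2\le\|\mathbb E(DW_{k-1})\|_F^2\le C_k\mathbb E\sum_lU_{ll}=o(N).$$

This completes the induction.

Both $W_0$ and $D$ satisfy quadratic equations with bounded coefficients. Thus $B^T\Sigma^kB=P((D+\rho I)P)^k$ is a bounded linear combination of $I$, $D$ and finitely many matrices $D^aW_lD^b$ with $a,b\in\{0,1\}$. This proves the lemma for polynomials. Uniform approximation and the bound $|X|_4^4\le N\|X\|^4$ give the general case. $\square$

We apply this lemma to a regularized form of the least-squares certificate used in [8]:

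$$H=B^T(\Sigma+\lambda I)^{-1}B_T,\qquad F=HV.$$

Put $h_j=\sum_iH_{ji}^2=b_j^T\Sigma(\Sigma+\lambda I)^{-2}b_j\le1/\lambda$. Symmetry and isotropy give

$$\mathbb E(\|f^j\|^2\mid T)=h_j,\qquad\mathrm{Var}(\|f^j\|^2\mid T)=\frac2L\Big(h_j^2-\sum_iH_{ji}^4\Big).\tag{9}$$

### 7.2. Sufficiency

Assume (2), and fix $0<\rho<\rho^*$.

**Step 1: an approximate certificate.** Fix a small $\lambda$. By Lemma 7.1 and the independence of $\chi_i$ and $\xi_i$, the variance of $\chi$ tends to zero. Then (5) gives

$$u\le\frac{\rho(1-\rho)}{\delta-\rho-\lambda\rho}+o(1).$$

At $\lambda=0$ the fraction is less than one, because $\delta>2\rho-\rho^2$. Summing over the eigenvalues $\nu$ of $P_{TT}$, we also have

$$\sum_{j\notin T}h_j=\sum_\nu\frac{\nu(1-\nu)}{(\nu+\lambda)^2}\le(1+\lambda)t(T)-|T|.$$

Lemma 7.1 provides a number $a_0$ with $\mathbb E\sum_{j\notin T}|h_j-a_0|=o(N)$. By the last two displays, there is $\gamma>0$, independent of $\lambda$, such that $a_0\le(1-\gamma)^2$ for small $\lambda$ and large $N$.

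Since $L\to\infty$, (9) yields

$$\mathbb E\sum_{j\notin T}(\|f^j\|-1+\gamma)_+^2\le\mathbb E\sum_{j\notin T}\big|\|f^j\|^2-a_0\big|=o(N).$$

On the support, $V-F_T=\lambda(P_{TT}+\lambda I)^{-1}V$, whose expected squared norm is at most $\lambda uN\le\lambda N$.

Let $\lambda\to0$ sufficiently slowly. We obtain $F\in\mathrm{row}(A,L)$ and a matrix $F'$ such that

$$F'_T=V,\qquad\|f'^j\|\le1-\gamma\ \ (j\notin T),\qquad\|F-F'\|_F=o(\sqrt N)\ \text{in probability}.\tag{10}$$

**Step 2: exact recovery.** For $\varepsilon<1$, form $\widetilde A$ by appending $G/\sqrt N$ to $B$, where $G$ has $\lfloor\varepsilon N\rfloor$ independent standard Gaussian rows. With high probability, $\|G\|\le3\sqrt N$.

Fix a small $\kappa>0$. Lemma 5.2 with $\lambda=\kappa$ shows that, with high probability, $P_{TT}$ has at most $2\kappa t(T)\le4\kappa N$ eigenvalues below $\kappa$. Let $U\supset T$ with $|U\setminus T|\le\kappa N$. By interlacing, the corresponding eigenspace of $P_{UU}$ has dimension at most $5\kappa N$.

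If $\kappa$ is small in terms of $\varepsilon$, the least singular value of $G/\sqrt N$ on this space is at least $\sqrt\varepsilon/3$, outside probability $e^{-c\varepsilon N}$ [14, Ch. 9]. There are at most $(e/\kappa)^{\kappa N}$ sets $U$, so for small $\kappa$ this holds for all of them with high probability.

Split a vector $x$ supported on $U$ into its component $x_0$ in that eigenspace and the orthogonal component $x_1$. Then

$$\|Bx\|\ge\sqrt\kappa\,\|x_1\|,\qquad\|Gx\|/\sqrt N\ge\tfrac13\sqrt\varepsilon\,\|x_0\|-3\|x_1\|.$$

Hence $\|x\|\le C'\|\widetilde Ax\|$, where constants $C'$ do not depend on $N$ or $L$.

Given $E\in\mathrm{null}(\widetilde A,L)$, let $U\setminus T$ index its $\lfloor\kappa N\rfloor$ largest rows outside $T$. Since $\widetilde A_UE_U=-\widetilde A_{U^c}E_{U^c}$,

$$\|E\|_F\le C'\|E_{U^c}\|_F\le C'N^{-1/2}\|E_{T^c}\|_{2,1}.$$

As $\langle F,E\rangle=0$, (10) shows that the right side of (1) is at least

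$$\gamma\|E_{T^c}\|_{2,1}-\|F-F'\|_F\|E\|_F\ge(\gamma-o(1))\|E_{T^c}\|_{2,1}.$$

This is positive for every nonzero $E$ in the null space. Recovery succeeds with probability tending to one, and averaging gives a fixed choice of $G$ with this property.

### 7.3. Necessity

Suppose that every $\rho<\rho^*$ is attained. A diagonal argument lets us append $o(N)$ rows and choose densities $\rho=\rho_N\to\rho^*$ at which success has probability tending to one. The added rows change $P$ by a projection of rank $o(N)$, which does not affect flatness. We work with the enlarged matrices, for which $\delta_0=2\rho-\rho^2+o(1)$.

**Step 1: $P$ is flat.** Take $\lambda=N^{-1/4}$. By (4) and Lemma 5.2, $u\le1+o(1)$. For $x=\lambda+\chi$, (5) gives $\mathbb Ex\le\rho+o(1)$ and $\mathbb E(\rho/x)\le1+o(1)$. Consequently,

$$\mathbb E\frac{(x-\rho)^2}x=o(1),\qquad\text{and hence}\qquad\mathbb E(\chi-\rho)^2=o(1).\tag{11}$$

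Write $\approx$ for equality up to $o(\sqrt N)$ in Frobenius norm. Let $Q$ and $Q'$ have columns

$$\mathbb E[R_ib_i]\qquad\text{and}\qquad\rho\,\mathbb E[R_ib_i/(\lambda+\chi_i)],$$

respectively. Since $\|R_ib_i\|^2\le\chi_i$, (11) implies $Q'\approx Q$.

The Sherman–Morrison formula gives $Rb_i=\lambda R_ib_i/(\lambda+\xi_i\chi_i)$. With $I-R=R\Sigma/\lambda$, we obtain

$$(\mathbb ER)B=(1-\rho)Q+\lambda Q',\qquad I-\mathbb ER=Q'B^T.$$

Multiplying the first identity by $B^T$ shows that $\mathbb ER\approx(1-\rho)(I-\mathbb ER)$. Thus $\mathbb ER\approx\frac{1-\rho}{2-\rho}I$, and

$$\Gamma:=B^TQ\approx P/(2-\rho).\tag{12}$$

For $j\ne i$, changing $\xi_j$ from $0$ to $1$ decreases $\chi_i$ by

$$\frac{(b_j^TR_{ij}b_i)^2}{\lambda+b_j^TR_{ij}b_j}\ge\frac12(b_j^TR_ib_i)^2.$$

Here we used that $R_ib_j$ is $R_{ij}b_j$ times a number in $(0,1]$. The expected decrease is at least $\Gamma_{ji}^2/2$. Bessel's inequality for the orthogonal variables $\xi_j-\rho$ now gives

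$$\mathrm{Var}\,\chi_i\ge\frac{\rho(1-\rho)}4\sum_{j\ne i}\Gamma_{ji}^4.$$

Since $\Gamma_{ii}=\mathbb E\chi_i$, (11) yields $|\Gamma-\rho I|_4^4=o(N)$. The entries in (12) are bounded, so $P$ is flat.

**Step 2: $L\to\infty$.** Suppose that $L$ is constant along a subsequence. Now fix a small $\lambda$, and take $F=HV$ as in Section 7.1.

On the success event, let $F_*$ be a certificate. Since $PF_*=F_*$, we have $\langle F_*,F\rangle=Z$. Also $\|F\|_F^2\le Z$, so $\|F_*-F\|_F^2\le\|F_*\|_F^2-Z$. Using $(1-a)^2\le1-a^2$ on $[0,1]$, we get

$$\sum_j(\|f^j\|-1)^2\le2(N-\|F_*\|_F^2)+2\|F_*-F\|_F^2\le2(N-Z).$$

By (6), $u\ge1-C_\delta\lambda-o(1)$. Lemma 5.2 therefore gives

$$\mathbb E\sum_j\min\{(\|f^j\|-1)^2,1\}\le(C_\delta\lambda+o(1))N.\tag{13}$$

By Step 1 and Lemma 7.1, the expected number of $j\notin T$ with $\sum_iH_{ji}^4>1/8$ is $o(N)$. For every other $j\notin T$, (9) gives

$$\mathbb E\big[(\|f^j\|^2-1)^2\mid T\big]\ge\frac{(1+h_j)^2}{9L}.$$

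To see this, use the squared bias when $h_j\le1/2$ and the variance when $h_j>1/2$.

The Khintchine–Kahane inequality gives $\mathbb E(\|f^j\|^8\mid T)\le Ch_j^4$. By the Paley–Zygmund inequality, $(\|f^j\|^2-1)^2\ge1/(18L)$ with conditional probability at least $c/L^2$. The left side of (13) is thus at least $(1-\rho^*-o(1))c_LN$, where $c_L>0$ does not depend on $\lambda$. This is a contradiction for small $\lambda$, and Theorem 4.3 is proved. $\square$

## 8. VERIFICATIONS

We compare the theorems analytically with the curve of [1]. In units of $M/N$, that curve is

$$\psi_L(\rho)=\inf_{\tau\ge0}\big\{\rho(1+\tau^2)+(1-\rho)\mathbb E(g_L-\tau)_+^2\big\},$$

where $\sqrt L\,g_L$ is the norm of a standard Gaussian vector in $\mathbb R^L$. Dropping the positive part, optimizing $\tau$, and using $\mathrm{Var}\,g_L\le1/L$, we find

$$\psi_L(\rho)\le1-(1-\rho)^2(\mathbb Eg_L)^2\le2\rho-\rho^2+1/L.$$

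By Theorem 4.1, no design lowers this curve by more than $1/L$.

The relative saving can nevertheless be unbounded. For fixed $L$, we have $\psi_L(\rho)/\rho\to\infty$ as $\rho\to0$, because the second term in the infimum is $O(\rho)$ only if $\tau\to\infty$. Theorem 4.2 keeps $M/K\le2+\varepsilon$ for $K\ge K_0$ and $L\ge L_0$.

Flatness is easy to test. It holds for every unit-norm tight frame with $M/N\to\delta$ and coherence tending to zero, since $P_{ii}=M/N$ and $\sum_{j\ne i}P_{ij}^4\le\max_{j\ne i}P_{ij}^2$. It fails for block-diagonal matrices with bounded block size, since every row of $P-\delta I$ has norm at least $\min(\delta,1-\delta)$.

## 9. CONCLUSION

For random joint-sparse signals, the least number of measurements with which any sensing matrix makes (ML1) succeed with high probability is $(2-K/N+o(1))K$ as $K,L\to\infty$, uniformly in $N$. In the proportional regime with $L\to\infty$, flat row spaces are exactly the optimal ones, up to a vanishing fraction of added rows. The results concern real, noiseless measurements, and the constants in the construction are large. They do not determine the exact optimal transition for a fixed $L$.
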